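\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Communication failures can align a delayed\\ Cucker-Smale flock in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Cucker-Smale model with a transmission delay and with failures that interrupt all links at once. Its velocities are known to align exponentially fast under suitable assumptions. We show that finitely many blackouts, timed according to the initial datum, can make them exactly equal in finite time, although the interaction is locally Lipschitz. For a constant delay $\tau$, coupling strength $K$ and $N\geq3$ agents, this holds near every formation whose interaction matrix is invertible with distinct row sums, once $K\tau$ is large enough. For the classical decaying influence functions, it holds near suitable tight formations as soon as $K\tau>W(3\pi/2)\approx1.293$, whatever the number of agents and the dimension. It holds near no formation if $K\tau\leq W(1/e)\approx0.278$. Here $W$ is the Lambert function. Finally, if a time-dependent delay may also be chosen and the influence function has a regular fat tail, every initial datum with nonzero mean velocity can be aligned in finite time.
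\end{abstract}

\noindent\textbf{Keywords:} Cucker-Smale model; time delay; communication failures; finite-time flocking.

\section{Introduction}
In the model of Cucker and Smale \cite{CS}, each agent relaxes its velocity towards those of the others, with weights depending on their distance. If the weights decay slowly enough, the group stays bounded and the velocities align exponentially fast \cite{CS,HL}.

Two imperfections of the communication have received particular attention. One is time delay: flocking persists for constant delays of any size \cite{Cartabia} and for bounded time-dependent delays \cite{Cont}. The other is the temporary loss of the links, usually controlled through a persistent excitation condition \cite{BF,ABR}. Continelli \cite{Note} combined the two, with a delay and a failure weight shared by all pairs of agents, and obtained exponential flocking at a rate independent of the number of agents. Decaying excitation on rooted digraphs has since been treated in \cite{CCP}.

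These works show that flocking survives the two imperfections. We ask whether, acting together, they can achieve something that perfect communication cannot: \emph{can the velocities in the model of \cite{Note} become exactly equal in finite time?} Without delay this is excluded by backward uniqueness. Accordingly, finite-time consensus and flocking in continuous time are usually obtained from non-Lipschitz couplings \cite{WX,HWZ}.

Delay equations, however, need not have backward uniqueness. Winston and Yorke \cite{WY} found linear ones whose solutions vanish in finite time. Intermittent delayed feedback is used to the same end in linear control, notably in the act-and-wait method \cite{Insperger} (see also \cite{Vegas}). In discrete time, exact consensus can be reached by cancelling the eigenvalues of the network one after another \cite{HJOV}. We borrow both the alternation of acting and waiting and this cancellation. In our problem, though, there is no gain to design. A single on-off signal has to cancel $(N-1)d$ velocity differences, while the weights change with the positions and hence with the signal itself. To our knowledge, this problem has not been considered before.

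For a constant delay $\tau$ and coupling strength $K$, we prove two results. First, for $N\geq3$, blackouts can align all data near a nondegenerate formation if $K\tau$ is large. The proof uses the delay as a memory and exploits the fact that different agents react at different speeds. Some symmetric flocks, in contrast, can never be aligned in finite time. Second, for the classical influence functions, the value of $K\tau$ at which the phenomenon first appears lies between $0.278$ and $1.294$ for every $N$ and $d$. Both results are local, and the blackouts depend on the datum. If the delay may be chosen as a function of time, we obtain a global result for regular fat-tailed influence functions and nonzero mean velocity.

Section \ref{form} describes the model and states the results for constant delay. They are proved in Section \ref{const}. Section \ref{var} treats time-dependent delays.

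\section{Problem formulation}\label{form}
Let $N\geq2$, $n:=N-1$, and let $x_i(t),v_i(t)\in\R^d$ be the position and velocity of agent $i$. We study the system\footnote{The first displayed system in \cite{Note} has positions in the alignment term. This is a misprint, as the computations there use velocities. Our $K\psi$ is the influence function of \cite{Note}.} of \cite{Note},
\begin{equation}\label{CS}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=K\alpha(t)\sum_{j\neq i}b_{ij}(t)\big(v_j(t-\tau(t))-v_i(t)\big),
\end{equation}
where
$$b_{ij}(t):=\frac1n\,\psi\big(|x_i(t)-x_j(t-\tau(t))|\big)\quad(i\neq j),\qquad b_{ii}:=0.$$
Here $K>0$, the function $\psi:[0,\infty)\to(0,1]$ is locally Lipschitz, the delay $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous, and the weight $\alpha:[0,\infty)\to[0,1]$ is measurable. The initial data are continuous functions on $[-\bar\tau,0]$, and they determine a unique global solution. The \emph{classical} influence functions are $\psi(s)=(1+s^2)^{-\beta}$ with $\beta>0$. We write $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$.

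\begin{defn}
A solution exhibits \emph{finite-time flocking} if $d_V(t)=0$ for all large $t$. A \emph{blackout schedule} is a weight $\alpha$ that equals $0$ on finitely many bounded intervals, the blackouts, and equals $1$ elsewhere.
\end{defn}
Every blackout schedule satisfies the excitation condition of \cite{Note}, namely $\inf_t\int_t^{t+T}\alpha>0$ for some $T$.

Until Section \ref{var}, the delay is a constant $\tau>0$ unless stated otherwise. A \emph{formation} is a pair $(x^*,z)\in(\R^d)^N\times\R^d$. It represents the rigid motion $x_i(t)=x_i^*+tz/\tau$, so that $z$ is the displacement during one delay. Its \emph{matrix} $B$ and its \emph{degrees} $\delta_i$ are
$$B_{ij}:=\frac1n\psi(|x_i^*-x_j^*+z|)\quad(i\neq j),\qquad B_{ii}:=0,\qquad\delta_i:=\sum_jB_{ij}.$$

\begin{defn}
An initial datum is \emph{$r$-close} to $(x^*,z)$ if $|x_i(0)-x_i^*|\leq r$ and $|\tau v_i(0)-z|\leq r$ for all $i$. The formation is \emph{alignable} if, for some $r>0$, every $r$-close datum admits a blackout schedule giving finite-time flocking. It is \emph{nondegenerate} if $B$ is invertible and the degrees are pairwise distinct.
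\end{defn}

The first theorem concerns formations of any size.

\begin{thm}\label{general}
Let $N\geq3$ and let $(x^*,z)$ be nondegenerate. There are $\Theta,L,r>0$, depending only on $\psi$ and on the formation, with the following property. If $K\tau\geq\Theta$, then every $r$-close datum admits a blackout schedule with at most $L$ blackouts for which
$$d_V(t)=0,\qquad\forall t\geq L\tau.$$
\end{thm}

The second one locates the onset of the phenomenon. Let $W$ be the inverse of $s\mapsto se^s$ on $[0,\infty)$.

\begin{thm}\label{threshold}
Let $N\geq2$ and $d\geq1$.
\begin{enumerate}
\item[(i)] If $K\tau\leq W(1/e)$, no formation is alignable.
\item[(ii)] Let $z\neq0$, and let $\psi$ be $C^2$ near $|z|$ with $\psi'(|z|)\neq0$. Assume that $\kappa:=K\psi(|z|)$ satisfies
\begin{equation}\label{super}
\kappa\tau e^{\kappa\tau}>\min\Big\{\frac{N-1}{e},\frac{3\pi}{2}\Big\}.
\end{equation}
Let $\xi\in(\R^d)^N$ be such that the numbers $\langle\xi_i,z\rangle$ are pairwise distinct. Then $(\eps\xi,z)$ is alignable for all sufficiently small $\eps>0$.
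\end{enumerate}
\end{thm}

\begin{oss}
For a classical $\psi$, take $|z|$ small in (ii). It follows that alignable formations exist for every $N$ and $d$ when $K\tau>W(3\pi/2)$. For $N=2$ they exist if and only if $K\tau>W(1/e)$. We do not determine the exact threshold for $N\geq3$. We also do not claim that $\eps$, $r$ or the number of blackouts is uniform in $N$.
\end{oss}

\begin{oss}
For a classical $\psi$, $N\geq3$ and any $z$, nondegeneracy holds for $x^*$ in an open set of full measure. Indeed, $\det B$ and $\delta_i-\delta_j$ are analytic in $x^*$. The first is nonzero at $x^*=0$, and the second is nonzero when agent $i$ alone is moved far away. Taking $z=0$, Theorem \ref{general} therefore covers almost all initial positions and arbitrary initial velocities, provided $\tau\max_i|v_i(0)|\leq r$ and $K\geq\Theta/\tau$.
\end{oss}

\begin{oss}
The condition on the degrees cannot be dropped. Let $\psi$ be classical, $N=4$, $d=1$, $z=0$ and $x^*=(R,R,-R,-R)$, with $\psi(1)>2\psi(2R)$. The eigenvalues of $3B$ are $\psi(0)\pm2\psi(2R)$ and $-\psi(0)$, so $B$ is invertible. Take constant initial positions $x^*$ and velocities $(c,c,-c,-c)$, with $0<c\leq1/\tau$. The symmetry is preserved and $|v_1|\leq c$. As long as $v_1>0$, the coefficient of $v_1(t-\tau)$ in the equation for $v_1$ is at least $K\alpha(\psi(1)-2\psi(2R))/3\geq0$. Hence $v_1(t)\geq ce^{-Kt}$ for all $t$, whatever $K$, $\tau$ and $\alpha$ are.
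\end{oss}

\begin{oss}
The blackouts are essential. Suppose that $\alpha\equiv1$ and that $(b_{ij}(t))$ is always invertible, with row sums $\delta_i(t)$ that are not all equal. If $v_i(t)=m(t)$ for all $i$ and $t\geq t_0$, then $\dot m=K\delta_i(t)(m(t-\tau)-m(t))$ for all $i$ and $t\geq t_0+\tau$. This forces $m$ to be constant on $[t_0,\infty)$. Invertibility then gives $v_i=m$ on $[t_0-\tau,t_0]$. Iterating, the flock was aligned from the start.
\end{oss}

\section{The model with constant time delay}\label{const}
We begin with the obstruction for small delays and with a reduction to a linear equation with constant coefficients. We then construct the schedules for the two theorems.

\subsection{Preliminary lemmas}
The first lemma is a backward-forward estimate in the spirit of \cite{HM}.

\begin{lem}\label{lower}
Let $0\leq\tau(t)\leq\bar\tau$, with $K\bar\tau\leq\theta:=W(1/e)$, and let the initial velocities be constant on $[-\bar\tau,0]$. Then, for every weight $\alpha$,
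$$d_V(t)\geq d_V(0)\exp\Big(-K\big(1+\theta^{-1}\big)\int_0^t\alpha(s)\,ds\Big),\qquad\forall t\geq0.$$
\end{lem}
\begin{proof}
Assume $d_V(0)>0$ and work on the maximal interval $[0,t_1)$ on which $d_V>0$. Set $a:=2\max_i|\dot v_i|/d_V$, with $a=0$ for negative times, and $I(t):=\int_{t-\bar\tau}^ta$. Since $|\dot d_V|\leq a\,d_V$, we have $d_V(s)\leq d_V(t)\exp\int_s^ta$ for $s\leq t$. Hence
$$2|v_j(t-\tau(t))-v_j(t)|\leq\int_{t-\bar\tau}^ta(s)d_V(s)\,ds\leq d_V(t)\big(e^{I(t)}-1\big),$$
and \eqref{CS} gives $a\leq K\alpha(1+e^I)$ almost everywhere.

Note that $e^{1+\theta}=\theta^{-1}$. Suppose that $I$ reaches $1+\theta$ for the first time at $t_2$. Then $a<K(1+\theta^{-1})$ a.e. before $t_2$, so $I(t_2)<K\bar\tau(1+\theta^{-1})\leq1+\theta$, a contradiction. Thus $a\leq K\alpha(1+\theta^{-1})$. The estimate follows on $[0,t_1)$, and it implies $t_1=\infty$.
\end{proof}

Each Cartesian component $u=(u_1,\dots,u_N)$ of the velocities solves
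\begin{equation}\label{lin}
\dot u_i(t)=K\alpha(t)\sum_jb_{ij}(t)\big(u_j(t-\tau)-u_i(t)\big).
\end{equation}
The \emph{frozen} equation is \eqref{lin} with $B_{ij}$ in place of $b_{ij}(t)$. Let $\one:=(1,\dots,1)^T$, and let $\Pi$ be the orthogonal projection onto $\V:=\one^\perp$. For given coefficients, both equations are invariant under $u\mapsto cu+c'\one$. By variation of constants, the values $u_i(t)$ stay in the convex hull of those taken during any earlier interval of length $\tau$. The same holds for the vectors $v_i(t)$ (cf. \cite[Lemma 3.1]{Note}).

A \emph{block} is a $\{0,1\}$-valued step function on a bounded interval that vanishes during the last $\tau$ units of time. The intervals where it equals $1$ are its \emph{pulses}. Used as a weight, a block transforms a constant history, its \emph{input}, into another constant history, its \emph{output}. By Gronwall's inequality, the solution of \eqref{CS} depends continuously on the switching times.

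Our schedules consist of a blackout on $[0,\tau]$, then finitely many blocks, and then $\alpha=1$. A component that belongs to $\R\one$ at the end of a block never changes again. We may therefore align the $d$ components one after another.

\begin{lem}\label{freeze}
Fix a formation and $L,\nu>0$. There is $r>0$, independent of $K$ and $\tau$, such that the following holds for all $r$-close data and all schedules as above. For any block contained in $[\tau,L\tau]$ and any component, with input $u$, the true and the frozen outputs differ in the maximum norm by at most $\nu e^{2\Lambda}|\Pi u|$. Here $\Lambda$ is the integral of $K\alpha$ over the block.
\end{lem}
\begin{proof}
Because of the initial blackout, $|\tau v_i(t)-z|\leq r$ for all $t\geq0$. Hence $|x_i(t)-x_i^*-tz/\tau|\leq(L+1)r$ on $[0,L\tau]$. For small $r$, this gives $|b_{ij}(t)-B_{ij}|\leq\nu/n$ on $[\tau,L\tau]$. During the block, any two values of the component differ by at most $2|\Pi u|$. The running maximum $D$ of the distance between the two solutions thus satisfies $D(t)\leq\int^t2K\alpha\,(D+\nu|\Pi u|)$, the integral starting with the block. Gronwall's inequality concludes the proof.
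\end{proof}

The errors caused by freezing will be absorbed by a standard topological fact.

\begin{lem}\label{brouwer}
Let $F$ be a $C^1$ map between Euclidean spaces, defined near a closed ball $\mathcal B$ with centre $\sigma^*$, and let $DF(\sigma^*)$ be surjective. There is $\eta>0$ such that every continuous map $\tilde F$ that is $\eta$-close to $F$ on $\mathcal B$ takes the value $F(\sigma^*)$.
\end{lem}
\begin{proof}
Assume $F(\sigma^*)=0$. For some $\eta>0$, $F$ has a continuous right inverse $h:\{|y|\leq\eta\}\to\mathcal B$. Apply Brouwer's theorem to $y\mapsto y-\tilde F(h(y))$.
\end{proof}

\subsection{Nondegenerate formations}
Let $N\geq3$ and fix a nondegenerate formation. Set
$$\Delta:=\operatorname{diag}(\delta_i),\qquad Q:=\Delta^{-1}B,\qquad E(s):=e^{-s\Delta}.$$
The matrix $Q$ is stochastic and invertible, and $Q^2$ has positive entries. Hence $Q^p\to\one\varpi^T$ as $p\to\infty$, where $\varpi$ is a positive probability vector with $\varpi^TQ=\varpi^T$.

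\begin{defn}
A \emph{program} consists of integers $0=g(1)\leq\dots\leq g(m)$, with $g(k)<k$, and of durations $s_1,\dots,s_m>0$. From an input $u^0\in\R^N$ it produces the states
\begin{equation}\label{step}
u^k:=E(s_k)u^{k-1}+(I-E(s_k))\,Qu^{g(k)},\qquad k=1,\dots,m.
\end{equation}
We say that step $k$ \emph{reads} $u^{g(k)}$, and we call $u^m$ the output.
\end{defn}

A program can thus consult any of its earlier states, as long as it does so in chronological order. One constant delay is enough for this. The choice of times below is the unit interval representation of a semiorder \cite{SS}.

\begin{lem}\label{realize}
Given $g$, there are numbers $0<t_1<\dots<t_m$ and $c>0$ with the following property. If $\max_ks_k<cK\tau$, the block on $[0,(t_m+2)\tau]$ with pulses $[\tau t_k,\tau t_k+s_k/K]$ has frozen output $u^m$ for every input $u^0$.
\end{lem}
\begin{proof}
We construct increasing times, starting with $t_0=-1$ and $t_1=1$, such that
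$$t_{g(k)}<t_k-1<t_{g(k)+1},\qquad k=1,\dots,m.$$
Let $k\geq2$. If $g(k)=k-1$, take any $t_k>t_{k-1}+1$. Otherwise, take $t_k$ strictly between $\max\{t_{k-1},t_{g(k)}+1\}$ and $t_{g(k)+1}+1$. This is possible because $t_{k-1}<t_{g(k-1)+1}+1\leq t_{g(k)+1}+1$.

For small $c\leq1$ the pulses are disjoint, and the $k$-th one, shifted back by $\tau$, lies in the pause preceding pulse $g(k)+1$. By induction, the frozen solution equals $u^{g(k)}$ there. During pulse $k$ it thus solves $\dot u=K(Bu^{g(k)}-\Delta u)$, which gives \eqref{step}.
\end{proof}

The last steps of our programs will read the states $\one$ and $0$ alternately. The next lemma gives durations that leave every agent exactly halfway between the two.

\begin{lem}\label{halving}
The system
\begin{equation}\label{half}
1+2\sum_{k=1}^N(-1)^ke^{-\delta_i\sigma_k}=0,\qquad i=1,\dots,N,
\end{equation}
has a solution $0<\sigma_1^*<\dots<\sigma_N^*$, at which its Jacobian matrix is invertible.
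\end{lem}
\begin{proof}
The Hobby-Rice theorem \cite{HR} states that, given $N$ integrable functions on an interval, some $\pm1$-valued step function with at most $N$ sign changes is orthogonal to all of them. After a change of variable, it applies to the functions $\delta_ie^{-\delta_it}$ on $(0,\infty)$. If the sign changes are $\sigma_1^*<\dots<\sigma_l^*$, we obtain \eqref{half} with $l$ terms in the sum.

A nontrivial combination of $l+1$ distinct real exponentials has at most $l$ real zeros. As the $\delta_i$ are distinct, $l=N$. The same fact shows that the matrix $(e^{-\delta_i\sigma_k^*})_{i,k}$, and hence the Jacobian matrix, is invertible.
\end{proof}

Start from the state $0$ and read $\one,0,\one,\dots$ with the $N$ durations
\begin{equation}\label{dur}
\sigma_N-\sigma_{N-1},\ \dots,\ \sigma_2-\sigma_1,\ \sigma_1.
\end{equation}
By \eqref{step}, the result $F(\sigma)$ satisfies
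$$2F_i(\sigma)-1=(-1)^{N-1}\Big(1+2\sum_{k=1}^N(-1)^ke^{-\delta_i\sigma_k}\Big).$$
Fix a closed ball $\mathcal B$ around $\sigma^*$ on which the durations \eqref{dur} are positive. By Lemmas \ref{brouwer} and \ref{halving}, there is $\eta>0$ such that every continuous map that is $\eta$-close to $F$ on $\mathcal B$, in the maximum norm, takes the value $\frac12\one$. It remains to produce the alternating states.

\begin{prop}\label{library}
Let $u\notin\R\one$. There are numbers $c$ and $c'\neq0$, and a program whose last $N$ durations are \eqref{dur} and which is otherwise independent of $\sigma$, such that its output $\Phi(\sigma,u)$ satisfies
\begin{equation}\label{close}
\max_{\sigma\in\mathcal B}\Big\|\frac{\Phi(\sigma,u)-c\one}{c'}-F(\sigma)\Big\|_\infty<\frac\eta2.
\end{equation}
\end{prop}
\begin{proof}
We may use infinite durations, with $E(\infty)=0$, since \eqref{close} persists when they are replaced by large finite ones. We build the states in consecutive rows. Each row reads states of the preceding row in their order, so that $g$ is nondecreasing.

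\emph{First row.} By reading $u$ repeatedly we move along the curve
$$a(s):=Qu+E(s)(u-Qu).$$
Since $\varpi^Ta(0)=\varpi^Ta(\infty)$, there is $s'>0$ with $\varpi^T\dot a(s')=0$. Moreover $Qu\neq u$, so $\dot a(s')\neq0$, and therefore $\zeta:=Q\dot a(s')\neq0$. As the degrees are distinct and $\varpi$ is positive, there is $s''>0$ such that
$$\gamma:=-\varpi^TE(s'')\zeta=-\sum_i\varpi_i\zeta_ie^{-\delta_is''}\neq0.$$
For a small $h>0$, let the first row be $a_j:=a(s'+jh)$, $j=0,\dots,N$. Put $c:=\varpi^Ta(s')$ and $c':=\gamma h$.

\emph{Second row.} Read $a_0$ for an infinite duration. Then, for $j=1,\dots,N$, read $a_j$ for the duration $s''$, and once more for an infinite duration. This produces the row
$$Qa_0,\ \tilde a_1,\ Qa_1,\ \dots,\ \tilde a_N,\ Qa_N,\qquad\tilde a_j:=Qa_j-E(s'')Q(a_j-a_{j-1}).$$
By the choice of $s'$ and $s''$,
$$\varpi^TQa_j=c+O(h^2),\qquad\varpi^T\tilde a_j=c+\gamma h+O(h^2).$$

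\emph{Further rows.} Reading each state of a row for an infinite duration multiplies the row by $Q$. Do this $p$ times. Then apply the normalization $u\mapsto(u-c\one)/c'$, which commutes with \eqref{step}. Taking first $h$ small and then $p$ large, the last row is as close as we wish to $0,\one,0,\dots,\one,0$.

\emph{Final row.} Read the states number $2,\dots,N+1$ of that row with the durations \eqref{dur}. Each entry in \eqref{step} is a convex combination of earlier entries, so errors in the maximum norm do not grow. This proves \eqref{close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Inequality \eqref{close} remains true for inputs near $u$, with the same program and the same $c,c'$. By compactness, finitely many programs serve all unit vectors of $\V$. Choose $\Theta$ so that Lemma \ref{realize} applies to all of them, for all $\sigma\in\mathcal B$, when $K\tau\geq\Theta$. Choose $L$ so that the initial blackout followed by any $d$ of the resulting blocks ends by time $L\tau$ and contains at most $L$ blackouts. For these blocks, $\Lambda=\sum_ks_k$ is bounded independently of $K$ and $\tau$. Choose $\nu$ with $\nu e^{2\Lambda}\leq|c'|\eta/2$ for all of them, and take $r$ from Lemma \ref{freeze}.

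After the initial blackout, consider a component $u\notin\R\one$. By affine invariance, we may assume that it is a unit vector of $\V$. Use the block that serves this vector. The true output, normalized as in \eqref{close}, is continuous in $\sigma\in\mathcal B$ and $\eta$-close to $F$. For some $\sigma$ it therefore equals $\frac12\one$, and the component is aligned. Fix this $\sigma$ and pass to the next component. After at most $d$ blocks, all components are aligned.
\end{proof}

\subsection{A threshold independent of the number of agents}
When $K\tau$ is of order one, Lemma \ref{realize} is no longer available. Instead, we construct blocks that act on $\V$, up to a scalar factor and a small error, by one of the following families of linear maps, indexed by $\sigma\in\R$:
\begin{enumerate}
\item[(a)] $F_\sigma=\sigma I-M$, where $M$ is symmetric with simple eigenvalues;
\item[(b)] $F_\sigma=A(I+\sigma yy^T)$, where $A$ is symmetric positive definite and $y$ is cyclic for $A$, that is, $y,Ay,\dots,A^{n-1}y$ is a basis of $\V$.
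\end{enumerate}
Both families allow exact cancellation in spite of the errors.

\begin{lem}\label{orbit}
In either case there are $R,\eta>0$ and an integer $m$ with the following property. If $u^0\in\V$ and the continuous maps $u^k:[-R,R]^k\to\V$, $k=1,\dots,m$, satisfy
\begin{equation}\label{pseudo}
\big|u^k(\sigma_1,\dots,\sigma_k)-F_{\sigma_k}u^{k-1}(\sigma_1,\dots,\sigma_{k-1})\big|\leq\eta\,\big|u^{k-1}(\sigma_1,\dots,\sigma_{k-1})\big|,
\end{equation}
then $u^m$ has a zero.
\end{lem}
\begin{proof}
For fixed $R$ and $m$, iteration of \eqref{pseudo} gives
\begin{equation}\label{iter}
u^{k+j}=F_{\sigma_{k+j}}\cdots F_{\sigma_{k+1}}u^k+O(\eta|u^k|).
\end{equation}
In particular, a state that vanishes stays zero.

\emph{Case (a).} We use coordinates and the maximum norm in an eigenbasis of $M$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues, choose $\varrho>0$ smaller than half of each gap between them, and let $R:=\max_i|\mu_i|+\varrho$. We find constants $c_1=1,c_2,\dots,c_{n+1}\in(0,1]$, depending only on $M$, with the following property for small $\eta$. After $j(j-1)/2$ suitably chosen steps, the state $u$ either vanishes or has $j$ coordinates of modulus at least $c_j\|u\|_\infty$. This is trivial for $j=1$, and for $j=n+1$ it means that $u=0$.

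Suppose that it holds for some $j\leq n$, with $u\neq0$. Rescale so that $\|u\|_\infty=1$, and let $\mathcal I$ index $j$ such coordinates. Perform $j$ more steps, labelling their parameters by $i\in\mathcal I$ and restricting them to $|\sigma_i-\mu_i|\leq\varrho$. By \eqref{iter}, the resulting state has coordinates
$$u'_l=u_l\prod_{i\in\mathcal I}(\sigma_i-\mu_l)+O(\eta),$$
and $\|u'\|_\infty\leq C$ with $C=C(M)$. For small $\eta$, the coordinate $u_i'$ has constant and opposite signs on the two faces $\sigma_i=\mu_i\pm\varrho$, and modulus at least $c_j\varrho^j/2$ there. Set $c_{j+1}:=\min\{1,c_j\varrho^j/(4C)\}$. Then the functions
$$u_i'-c_{j+1}\max_{l\notin\mathcal I}|u'_l|,\qquad i\in\mathcal I\quad(\max\emptyset:=0),$$
have opposite signs on the respective pairs of faces. By the Poincar\'e-Miranda theorem, they have a common zero. At that point, either $u'=0$ or $j+1$ coordinates have modulus at least $c_{j+1}\|u'\|_\infty$.

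\emph{Case (b).} We claim that, for each unit vector $u$, there is $k\leq3n$ such that the map $\sigma\mapsto F_{\sigma_k}\cdots F_{\sigma_1}u$ has a zero with surjective differential. By \eqref{iter} and Lemma \ref{brouwer}, such a zero survives for inputs near $u$ and small $\eta$. Compactness of the unit sphere and homogeneity then prove the lemma, with $m=3n$.

Since $y$ is cyclic, $\langle y,A^ju\rangle\neq0$ for some $j<n$. After $j$ steps with $\sigma=0$, we may thus assume $\langle y,u\rangle\neq0$. Consider the linear recursion
$$w_0=u,\qquad w_{k+1}=A(w_k+a_ky),\qquad0\leq k<2n.$$
Any $n$ consecutive vectors $A^ky$ form a basis. Hence $a\mapsto w_{2n}$ is surjective, and the affine space $\mathcal A:=\{a:w_{2n}=0\}$ is freely parametrized by the first $n$ entries of $a$, and also by the last $n$ entries.

For $1\leq k\leq n$, use the first parametrization: the derivative of $\langle y,w_k\rangle$ in $a_{k-1}$ is $\langle y,Ay\rangle>0$. For $n\leq k<2n$, use the second: on $\mathcal A$ we have $w_k=-\sum_{l\geq k}a_lA^{k-l}y$, so the derivative of $\langle y,w_k\rangle$ in $a_k$ is $-|y|^2$. Thus there is a point of $\mathcal A$ at which $\langle y,w_k\rangle\neq0$ for all $k<2n$. Near it, $\sigma_{k+1}:=a_k/\langle y,w_k\rangle$ defines a triangular local diffeomorphism, and $w_{k+1}=F_{\sigma_{k+1}}w_k$. The claim follows.
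\end{proof}

By affine invariance, the frozen action of a block induces a linear map of $\V$, which sends the projected input to the projected output. Concatenating blocks composes these maps.

\begin{prop}\label{blocks}
Under the assumptions of Theorem \ref{threshold}(ii), there is a family $F_\sigma$ of type (a) or (b) with the following property. Given $R,\eta>0$, for every small $\eps>0$ there are $c_\eps\neq0$ and blocks indexed by $\sigma\in[-R,R]$, of common length and with switching times continuous in $\sigma$, whose maps $T_\sigma$, frozen at $(\eps\xi,z)$, satisfy
$$\|c_\eps^{-1}T_\sigma-F_\sigma\|\leq\eta.$$
\end{prop}
\begin{proof}
All constants in this proof are independent of $\eps$. We write $f_\tau(t):=f(t-\tau)$, and $*$ denotes convolution on $[0,\infty)$. By Taylor's formula,
$$KB_{ij}=\frac1n\big(\kappa+\eps(y_i-y_j)+O(\eps^2)\big),\qquad i\neq j,$$
where $y\in\V$ is the projection of the vector with entries $K\psi'(|z|)\langle\xi_i,z\rangle/|z|$. The $y_i$ are distinct.

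Let $Y:=\operatorname{diag}(y_i)$, and let $M$ be the restriction of $\Pi Y$ to $\V$, which is symmetric. If an $M$-invariant subspace $U$ contains $y$, then $U+\R\one$ is $Y$-invariant, and so equals $\R^N$ by Vandermonde's determinant. Hence $y$ is cyclic for $M$, and $M$ has simple eigenvalues.

Solve the frozen equation with $\alpha=1$ and constant history $u\in\V$, $|u|=1$. Write the solution as $m(t)\one+w(t)$ with $w(t)\in\V$, and put $q:=m_\tau-m$. Then $w(t)=P(t)u$, where $P(t)$ is the map of a single pulse of length $t$. Since
$$\sum_j(y_i-y_j)(q+w_{j,\tau}-w_i)=Ny_i(q-w_i)-\langle y,w_\tau\rangle,$$
we find
\begin{equation}\label{split}
\begin{aligned}
\dot w&=-\kappa w-\frac\kappa nw_\tau+f_1,&\qquad f_1&=\frac{\eps N}{n}(qy-Mw)+\eps^2r_1,\\
\dot m&=\kappa(m_\tau-m)+f_2,&f_2&=-\frac\eps n\langle y,w+w_\tau\rangle+\eps^2r_2,
\end{aligned}
\end{equation}
with $|r_1|+|r_2|\leq C(|w|+|w_\tau|+|q|)$.

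Let $\phi$ solve $\dot\phi=-\kappa\phi-\frac\kappa n\phi_\tau$ with history $1$. Let $G$ be the fundamental solution of this equation, so that $G=0$ for $t<0$ and $G(0)=1$. Let $G^0$ be the fundamental solution of $\dot m=\kappa(m_\tau-m)$, and $J:=G^0_\tau-G^0$. Variation of constants gives
\begin{equation}\label{duh}
w=\phi u+G*f_1,\qquad q=J*f_2,
\end{equation}
\begin{equation}\label{phiG}
\phi(t)=G(t)-\frac\kappa n\int_0^{\min\{t,\tau\}}G(t-s)\,ds.
\end{equation}
On bounded time intervals, $q$ and $w-\phi u$ are $O(\eps)$, whence
\begin{equation}\label{short}
P(t)=\phi(t)I-\eps\chi(t)M+O(\eps^2),\qquad\chi:=\frac Nn\,G*\phi.
\end{equation}
Below, each pulse is followed by a blackout of length at least $\tau$, adjusted so that the length of the block does not depend on $\sigma$.

\medskip
\emph{Case I: $\kappa\tau e^{\kappa\tau}>n/e$.} Every solution of $\dot f=-pf_\tau$ has a zero if $p\tau>1/e$ \cite[Chapter 2]{GL}. This applies to $f=e^{\kappa t}\phi$, with $p=\kappa e^{\kappa\tau}/n$. Let $t^*>0$ be the first zero of $\phi$. Then $\dot\phi(t^*)=-\frac\kappa n\phi(t^*-\tau)<0$. By \eqref{phiG}, $\phi$ would be negative at a first zero of $G$. Hence $G>0$ on $[0,t^*]$, and $\chi(t^*)>0$. Now \eqref{short} yields
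$$P\big(t^*+\eps\sigma\chi(t^*)/\dot\phi(t^*)\big)=\eps\chi(t^*)\big(\sigma I-M+o(1)\big),$$
uniformly for $|\sigma|\leq R$. Single pulses therefore realize a family of type (a).

\medskip
\emph{Case II: $3\pi/2<\kappa\tau e^{\kappa\tau}\leq n/e$.} Here $\phi$ has no zero. We use instead the oscillations of the mean $m$, which decay more slowly than $\phi$ and feed back into $w$.

\emph{Step 1: the unperturbed equations.} Choose $p\in(0,1/\tau]$ with $p\tau e^{-p\tau}=\kappa\tau e^{\kappa\tau}/n$, and put $\lambda_0:=\kappa+p$. Both $H:=e^{\lambda_0t}G$ and $e^{\lambda_0t}\phi$ solve $\dot f=p(f-f_\tau)$. The second function has an increasing history, so it remains increasing. The first satisfies $H(t)=1+p\int_{t-\tau}^tH$, so it is positive and bounded by the supersolution $2(1+t/\tau)$. Together with \eqref{phiG}, this gives, for $t>0$,
\begin{equation}\label{bounds}
e^{-\lambda_0t}\leq\phi(t)\leq G(t)\leq2(1+t/\tau)e^{-\lambda_0t},\qquad-\lambda_0\phi\leq\dot\phi\leq0.
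\end{equation}

The characteristic function of the equation for $m$ is $h(\lambda):=\lambda+\kappa-\kappa e^{-\lambda\tau}$. Its only real zero is $0$, and each right half-plane contains finitely many zeros. At a zero, $h'(\lambda)=1+\tau(\lambda+\kappa)\neq0$. Distinct zeros with the same real part are conjugate, because they have the same value of $|\lambda+\kappa|$. Thus the rightmost nonzero zeros form one simple pair $\lambda_1,\bar\lambda_1$, with $\lambda_1=-\rho+i\omega$ and $\omega>0$.

For $\vartheta\in(3\pi/2,2\pi)$, the number $\zeta:=\vartheta(i-\cot\vartheta)$ has positive real part, and
$$\zeta e^\zeta=-\frac{\vartheta}{\sin\vartheta}\,e^{-\vartheta\cot\vartheta}$$
takes every value in $(3\pi/2,\infty)$. When this value is $\kappa\tau e^{\kappa\tau}$, the number $\zeta/\tau-\kappa$ is a zero of $h$. Hence $\rho<\kappa$, and
$$\gamma:=\lambda_0-\rho>0.$$

If no zero has real part $-\rho'$, then $G^0(t)$ equals, up to $O(e^{-\rho't})$, the sum of the residues of $e^{\lambda t}/h(\lambda)$ at the zeros with real part larger than $-\rho'$ \cite[Chapter I]{DGVW}. The constant term cancels in $J$, while $e^{-\lambda_1\tau}-1=\lambda_1/\kappa\neq0$. So, for some $\rho'\in(\rho,\lambda_0)$ and $c_J\neq0$,
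$$J(t)=\operatorname{Re}(c_Je^{\lambda_1t})+O(e^{-\rho't}).$$
By \eqref{bounds}, the Laplace transforms of $G$, $\phi$ and $\phi_\tau$ converge at $\lambda_1$. At this point, the equation for $\phi$ gives $(\lambda_1+\kappa)\widehat\phi-1=-\frac\kappa n\widehat{\phi_\tau}$. The shift formula and $h(\lambda_1)=0$ give $\kappa\widehat{\phi_\tau}=(\lambda_1+\kappa)\widehat\phi-1$. Thus $\widehat{\phi_\tau}=0$ and $\widehat\phi=1/(\lambda_1+\kappa)$. Similarly, $\widehat G=n/(N(\lambda_1+\kappa))$. The transform of $G*(\phi+\phi_\tau)$ is therefore nonzero at $\lambda_1$, and
\begin{equation}\label{Gamma}
\Gamma:=-\frac N{n^2}\,J*G*(\phi+\phi_\tau)=c_0e^{-\rho t}\sin(\omega t+\varphi)+O(e^{-\rho't})
\end{equation}
for some $c_0>0$ and $\varphi\in\R$.

\emph{Step 2: long pulses.} Let $\ell:=\ln(1/\eps)$, and define $S$ by $\eps^2e^{\gamma S}=\ell^2$, so that $S=O(\ell)$. We claim that
\begin{equation}\label{long}
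P(t)=\phi(t)I+\eps^2\Gamma(t)\,yy^T+O\big(\eps\ell^5\phi(t)\big),\qquad0\leq t\leq S.
\end{equation}
Put $\mu:=\lambda_0-\gamma/2$, $X:=\max_{[0,S]}e^{\mu t}|w|\geq1$ and $Z:=\max_{[0,S]}e^{\rho t}|q|$. From \eqref{split}, \eqref{duh}, \eqref{bounds} and $|J|\leq Ce^{-\rho t}$, we get
$$Z\leq C\eps X+C\eps^2SZ,\qquad e^{\mu t}|w-\phi u|\leq C\eps\big(X+Ze^{\gamma S/2}\big).$$
For small $\eps$, the first inequality gives $Z\leq C\eps X$. As $e^{\gamma S/2}=\ell/\eps$, the second then gives $X\leq C+C\eps\ell X$. Hence $X\leq C$ and, on $[0,S]$,
$$|q|\leq C\eps e^{-\rho t},\qquad|w-\phi u|\leq C\eps\ell e^{-\mu t}.$$
Inserting these bounds in $q=J*f_2$, we obtain
\begin{equation}\label{q}
q=-\frac\eps n\langle y,u\rangle\,J*(\phi+\phi_\tau)+O(\eps^2\ell e^{-\rho t}).
\end{equation}
Next, let $X_0:=\max_{[0,S]}e^{\lambda_0t}|w|$. By \eqref{duh} and \eqref{bounds}, $X_0\leq C\ell+C\eps\ell^2X_0+C\eps^2e^{\gamma S}$, so that $X_0\leq C\ell^2$. Using this bound, \eqref{q} and $\eps^2e^{-\rho t}\leq\ell^2e^{-\lambda_0t}$, we find
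$$f_1=-\frac{\eps^2N}{n^2}\big(J*(\phi+\phi_\tau)\big)\langle y,u\rangle\,y+O(\eps\ell^3e^{-\lambda_0t}).$$
Convolution with $G$ multiplies the error by at most $C\ell^2$, and \eqref{long} follows.

\emph{Step 3: the blocks.} Choose $t_\eps\in[S-1-2\pi/\omega,S-1]$ with $\omega t_\eps+\varphi\in2\pi\mathbb Z$. By \eqref{bounds},
$$D_\eps:=\frac{c_0\,\omega\,\eps^2e^{-\rho t_\eps}}{\phi(t_\eps)}\geq\frac{\ell}{C}\longrightarrow\infty.$$
Take $t=t_\eps+\sigma/D_\eps$ with $|\sigma|\leq R$. Then $\phi(t)/\phi(t_\eps)\to1$, again by \eqref{bounds}. The remainder in \eqref{Gamma} contributes $O(\ell^2e^{-(\rho'-\rho)S})=o(1)$ to $\eps^2\Gamma(t)/\phi(t_\eps)$. Thus \eqref{long} gives, uniformly in $\sigma$,
$$\phi(t_\eps)^{-1}P(t_\eps+\sigma/D_\eps)\longrightarrow I+\sigma yy^T.$$
On the other hand, by \eqref{short},
$$\big(\phi(\tau)^{-1}P(\tau)\big)^{\lfloor1/\eps\rfloor}\longrightarrow A:=\exp\Big(-\frac{\chi(\tau)}{\phi(\tau)}M\Big).$$
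The matrix $A$ is symmetric positive definite. Since $\chi(\tau)>0$, $M$ is a polynomial in $A$, so $y$ is cyclic for $A$. One pulse of length $t_\eps+\sigma/D_\eps$, followed by $\lfloor1/\eps\rfloor$ pulses of length $\tau$, therefore realizes a family of type (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Every formation has arbitrarily close data with constant velocity histories and $d_V(0)>0$. So (i) follows from Lemma \ref{lower}.

For (ii), take the family $F_\sigma$ from Proposition \ref{blocks}, and then $R,\eta,m$ from Lemma \ref{orbit}. Fix any $\eps$ so small that Proposition \ref{blocks} holds with error $\eta/2$. The initial blackout and $dm$ of its blocks occupy a fixed time interval. By Lemma \ref{freeze}, we can choose $r$ so that, on this interval, the projected true and frozen outputs of each block differ by at most $\frac12\eta|c_\eps|\,|\Pi u|$, where $u$ is the input.

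Consider the first component. Let $u^k(\sigma_1,\dots,\sigma_k)$ be $c_\eps^{-k}$ times its projection on $\V$ after the blocks with parameters $\sigma_1,\dots,\sigma_k$. These maps are continuous and satisfy \eqref{pseudo}. By Lemma \ref{orbit}, some choice of $m$ parameters aligns this component. We fix that choice and treat the other components in turn.
\end{proof}

\section{A model with time-dependent time delay}\label{var}
We now allow the delay to vary in time, as in \cite{Note}, and choose it together with the blackouts. No closeness or nondegeneracy assumption is then needed. We suppose that
\begin{equation}\label{tail}
\int_0^\infty\min_{[0,s]}\psi\,ds=\infty,\qquad\lim_{s\to\infty}\frac{\psi(s+c)}{\psi(s)}=1\quad\text{locally uniformly in }c\in\R.
\end{equation}
Both conditions hold for the classical influence functions with $\beta\leq1/2$. Under the first one, solutions with $\alpha\equiv1$ and $\tau\equiv0$ have bounded position diameter, and $d_V(t)\leq Ce^{-\mu t}$ for some $C,\mu>0$ \cite[Theorem 2.1]{Note}.

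Fix an initial datum. Let $\bar v(t)$ be the mean velocity, and let $w(t):=(v_i(t)-\bar v(t))_i\in\R^{Nd}$.

\begin{defn}
A \emph{plan} on $[0,t_1]$ consists of a $\{0,1\}$-valued step function $\alpha$ and a continuous delay with $0\leq\tau(t)\leq t$, such that $\tau(t_1)=0$ and $\bar v(t_1)\neq0$.
\end{defn}

Once the flock has travelled far, all its old positions are at nearly the same distance from it. Old messages are then received with nearly equal weights, which gives the following lemma.

\begin{lem}\label{replay}
Assume \eqref{tail}. Fix a plan on $[0,t_1]$, times $\theta_1,\dots,\theta_m\in[0,t_1]$ and $R>0$. For every large $T$ there are $h>0$ and plans on $[0,T+m+1]$ extending the given one, indexed by $\sigma\in[0,R]^m$, such that $w(T+m+1)$ is continuous in $\sigma$ and
$$h^{-1}w(T+m+1)\longrightarrow-\sum_{k=1}^m\sigma_kw(\theta_k)\qquad\text{as }T\to\infty,$$
uniformly in $\sigma$.
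\end{lem}
\begin{proof}
On $[t_1,T]$ take $\alpha=1$ and $\tau=0$. The mean velocity keeps the value $v^*:=\bar v(t_1)\neq0$, and
$$|v_i(T)-v^*|\leq Ce^{-\mu T},\qquad|x_i(T)-Tv^*|\leq C.$$
Put $h:=e^{-\mu T/2}$ and $p:=\psi(T|v^*|)$. The second condition in \eqref{tail} implies $\ln\psi(s)=o(s)$, so $h/p\to0$.

After time $T$, let $\alpha=1$ only on the pulses $[T+k,\,T+k+n\sigma_kh/(Kp)]$, $k=1,\dots,m$. Set $\tau(t):=t-\theta_k$ on $[T+k,T+k+\frac12]$ and $\tau(T+m+1):=0$, and interpolate linearly in between.

The velocities are bounded, so $|x_i(t)-x_j(\theta_k)|=T|v^*|+O(1)$ during the pulses, and there $b_{ij}=p(1+o(1))/n$. Consequently $v_i=v^*+O(h)$ on $[T,T+m+1]$. In particular, the extensions are plans. The $k$-th pulse changes $v_i$ by
$$\sigma_kh\sum_{j\neq i}\big(v_j(\theta_k)-v^*\big)+o(h).$$
Subtracting the mean over $i$, we see that it changes $w$ by $-\sigma_khw(\theta_k)+o(h)$. Since $w(T)=o(h)$, the lemma follows.
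\end{proof}

\begin{thm}
Let $N\geq2$, $d\geq1$ and $K>0$, and assume \eqref{tail}. For every initial datum with $\sum_iv_i(0)\neq0$, there are a blackout schedule and a continuous, compactly supported delay with $0\leq\tau(t)\leq t$, both depending on the datum, for which the solution of \eqref{CS} exhibits finite-time flocking.
\end{thm}
\begin{proof}
Plans exist, since $\bar v(0)\neq0$. Choose one, on $[0,t_1]$ say, for which
$$U:=\operatorname{span}\{w(t):0\leq t\leq t_1\}$$
has the largest possible dimension. Then $w$ stays in $U$ along every plan that extends it. It suffices to find an extension that ends with $w=0$, because we may continue it with $\alpha=1$ and $\tau=0$. In particular, we may assume $U\neq\{0\}$.

Let $w(\theta_1),\dots,w(\theta_m)$ be a basis of $U$. Apply Lemma \ref{replay} with all $\sigma_k=1$ and $T$ large, and call $\theta_{m+1}$ the final time of the resulting plan. The vector $w(\theta_{m+1})\in U$ has negative coordinates in this basis. Hence the surjective linear map
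$$F:\R^{m+1}\to U,\qquad F(\sigma):=-\sum_{k=1}^{m+1}\sigma_kw(\theta_k),$$
vanishes at a point $\sigma^*$ with positive entries.

Apply Lemma \ref{replay} again, to the extended plan and the times $\theta_1,\dots,\theta_{m+1}$. The continuous maps $\sigma\mapsto h^{-1}w(T+m+2)$ take values in $U$ and converge uniformly to $F$ near $\sigma^*$. By Lemma \ref{brouwer}, they have a zero for large $T$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Consensus and flocking under communication failure, arXiv:2407.10306.
\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker-Smale systems, arXiv:1904.01368.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{Cont} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, arXiv:2206.11770.
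\bibitem{Note} E. Continelli, A note on the Cucker-Smale model with time delay and communication failures, arXiv:2501.17743.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{DGVW} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther, \emph{Delay Equations}, Springer, 1995.
\bibitem{GL} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations}, Clarendon Press, 1991.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
\bibitem{HWZ} S.-Y. Ha, X. Wang and F. Zeng, Finite-time flocking of an infinite set of Cucker-Smale particles with sublinear velocity couplings, arXiv:2602.11555.
\bibitem{HM} J. Haskovec and I. Markou, Asymptotic flocking in the Cucker-Smale model with reaction-type delays in the non-oscillatory regime, arXiv:1810.01084.
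\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, \emph{Automatica} 50 (2014), 635--640.
\bibitem{HR} C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, \emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.
\bibitem{Insperger} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, \emph{IEEE Trans. Control Syst. Technol.} 14 (2006), 974--977.
\bibitem{Cartabia} M. Rodriguez Cartabia, The Cucker-Smale model with time delay, arXiv:2008.09530.
\bibitem{SS} D. Scott and P. Suppes, Foundational aspects of theories of measurement, \emph{J. Symbolic Logic} 23 (1958), 113--128.
\bibitem{Vegas} J. M. Vegas, Finite-time stabilization by using degenerate feedback delay, \emph{Electron. J. Differ. Equ. Conf.} 22 (2015), 111--116.
\bibitem{WX} L. Wang and F. Xiao, Finite-time consensus problems for networks of dynamic agents, arXiv:math/0701724.
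\bibitem{WY} E. Winston and J. A. Yorke, Linear delay differential equations whose solutions become identically zero, \emph{Rev. Roumaine Math. Pures Appl.} 14 (1969), 885--887.
\end{thebibliography}
\end{document}
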